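# Matching Priors for Average Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in a normal means problem with many parameters, every prior lies within vanishing total variation distance of a proper prior whose credible intervals have frequentist average coverage at *every* parameter vector. The guarantee holds at all levels at once, after a vanishing widening of the intervals. Neither the initial prior nor the true means are restricted. With a known covariance matrix, this conclusion holds if and only if the average squared correlation between the estimates tends to zero. The posterior can also be made to report correctly the realized values of any list of $M$ averages, such as coverage after selection or the losses of competing estimators. This is possible if and only if the leading $(1+\log M)^2$ principal components carry a vanishing share of the noise variance. For independent non-Gaussian data, the corresponding condition is identification of mixtures.

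## 1 Introduction

Researchers who estimate effects for many teachers, hospitals or neighborhoods usually combine noisy estimates $Y_1,\dots,Y_n$ with a model for the effects $\theta_1,\dots,\theta_n$. The model may be a normal distribution, a nonparametric hierarchical prior, a spatial process, or a factor structure. It delivers shrinkage estimates, and credible intervals that can be far shorter than the unshrunk confidence intervals.

These intervals are only as reliable as the model. Armstrong, Kolesár and Plagborg-Møller (2022, henceforth AKP) show that the 95% intervals from a normal prior may contain as few as 74% of the effects. They restore *average coverage*, meaning coverage averaged across units with $\theta$ held fixed, by keeping the linear estimator and raising the critical value. The resulting intervals no longer come from a posterior, and they can be inefficient when the effects are far from normal. AKP ask (Section 5.3) how to retain the gains from richer models while allowing for covariates, heteroskedasticity and dependence.

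Behind this lies a more basic question. Does average coverage require giving up Bayesian inference, or even changing one's prior appreciably? For coverage of a single parameter it does: an informative prior cannot have frequentist coverage and keep its short intervals (Pratt, 1961).

We show that for average coverage it does not. Let $\pi$ be any probability distribution on $\mathbb R^n$. There is a prior

$$\nu=(1-\delta_n)\pi+\delta_n\mu,\qquad \delta_n\to0,$$

with the following property. For every $\theta\in\mathbb R^n$, with probability tending to one, the marginal $1-\alpha$ credible intervals of $\nu$, widened by $o(1)$, contain at least a fraction $1-\alpha-o(1)$ of the $\theta_i$. This holds for all $\alpha$ simultaneously, and uniformly in $\theta$ and $\pi$. If $\pi$ is correct, the joint posteriors under $\nu$ and $\pi$ agree asymptotically in total variation, so the protection is asymptotically free.

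Coverage is one instance of a general statement. The posterior of $\nu$ can be made to report the realized value of any of a long list of averages across units, at every $\theta$. With independent estimates the list may have $\exp(o(\sqrt n))$ entries, and no more. For a general covariance matrix we give a necessary and sufficient condition in terms of its eigenvalues. For independent estimates we also show that our error bound for such averages has the best possible order.

The proof has two parts. The first is a law of large numbers that holds for the posterior of *every* prior, however dependent. The second is a fixed-point argument in the spirit of Levin (1976) and Müller and Norets (2016). It turns a statement that holds on average under each prior into a statement that holds everywhere under one prior.

These are existence results. We have no efficient algorithm for computing $\nu$, the errors vanish only logarithmically, and our constants are too large to be useful at realistic sample sizes. Unlike AKP, we assume that the sampling model is known exactly. Errors are measured in standard error units, so the results do not give relative efficiency for intervals that are much shorter than our error terms.

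Section 2 explains the argument informally. Section 3 gives the setup, and Section 4 the main results. Section 5 discusses earlier work, and Section 6 treats non-Gaussian data. Proofs are in Appendices A–D.

## 2 Simple example

Let $Y\sim N(\theta,I)$ and $\pi=N(0,\tau^2I)$. The 95% credible intervals are $wY_i\pm1.96\sqrt w$, where $w=\tau^2/(1+\tau^2)$. Suppose that $\tau$ is small, that about 26% of the effects lie just beyond $\pm1.96\tau$, and that the rest are zero. The second moment of the effects then agrees with the prior, yet the intervals miss nearly all the nonzero effects. This is AKP's least favorable configuration.

Mixing $\pi$ with a diffuse normal prior does not help. The marginal likelihoods of both depend only on $\sum_iY_i^2$, which takes the value that $\pi$ predicts, so the diffuse component is ignored. Adding a component supported on the bad configurations does help, but it yields a new prior with its own bad configurations. We need this process to have a fixed point.

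Suppose we knew the following: for every prior $\nu$, if $\theta$ is drawn from $\nu$, then the realized coverage of the intervals of $\nu$ falls noticeably short of nominal with probability at most $\gamma$. Take $\nu=(1-\delta)\pi+\delta\mu$. The failure probability averaged over $\mu$ is then at most $\gamma/\delta$. So each $\mu$ has *some* point in its support at which the prior built from $\mu$ works. The Knaster–Kuratowski–Mazurkiewicz lemma then supplies one $\mu$ that works at *all* points.

The difficulty is the premise. Credible intervals have the right coverage on average over the prior, but this would allow half of the prior mass to have coverage 90% and the other half 100%. The usual law of large numbers does not apply, since the coordinates of $\theta$ may be arbitrarily dependent.

To prove the premise, we add extra noise to $m$ randomly chosen coordinates of $Y$, where $1\ll m\ll\sqrt n$. This changes $\|Y-\theta\|^2$ by much less than its standard deviation, and in fact it barely changes the distribution of $Y$. Every procedure therefore behaves on the perturbed data as it does on the original data. But a person who knows the added noise holds a second measurement on $m$ units, and can use it to estimate the realized coverage by deconvolution. A quantity that can be estimated consistently must have a concentrated posterior. The perturbation is only a proof device, and it does not appear in the results.

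## 3 Setup

### 3.1 Model

We observe

$$Y\mid\theta\sim N(\theta,\Sigma),\qquad\theta\in\mathbb R^n,$$

where $\Sigma$ is known and positive definite. After dividing each $Y_i$ and $\theta_i$ by the standard error of $Y_i$, we may take $\Sigma_{ii}=1$. Covariates and the original standard errors are treated as fixed, and all objects below may depend on them.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$. The variance share of the first $k$ principal components is

$$s(k)=\frac1n\sum_{l\le\min\{k,n\}}\lambda_l .$$

A prior $\nu$ is a Borel probability measure on $\mathbb R^n$, and $\nu_y$ is its posterior at $Y=y$, given by Bayes's formula. We write $P_\theta$ and $E_\theta$ when $\theta$ is fixed, and $E_\nu$ when $\theta\sim\nu$.

### 3.2 Criteria and matching

A *criterion* is a collection of jointly measurable functions $g_i(x;y,Q)\in[0,1]$, $i=1,\dots,n$. The arguments are a value $x\in\mathbb R$ of the $i$th effect, the data $y$, and the reported posterior $Q$, a probability measure on $\mathbb R^n$. We require that $g_i$ be 1-Lipschitz in $x$, and continuous in $Q$ under weak convergence for each $(x,y)$. Its dependence on $y$ is unrestricted. The realized value of the criterion is

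$$\bar g(\theta;y,Q)=\frac1n\sum_{i=1}^ng_i(\theta_i;y,Q).$$

Given criteria $g^1,\dots,g^M$, the largest gap between a realized value and its posterior expectation is

$$D_\nu(\theta,y)=\max_{j\le M}\Big|\bar g^j(\theta;y,\nu_y)-\int\bar g^j(t;y,\nu_y)\,\nu_y(dt)\Big| .$$

We call $\nu$ *$(\varepsilon,\delta)$-matching* if

$$\sup_{\theta\in\mathbb R^n}P_\theta\big(D_\nu(\theta,Y)>\varepsilon\big)\le\delta .$$

**Example 3.1 (Coverage).** Let $C_i(y,Q)$ be an interval whose endpoints are continuous in $Q$, and let $0<\eta\le1$. Then $g_i=(\eta-\operatorname{dist}(x,C_i))_+$ is a criterion. The value $\bar g/\eta$ lies between the realized coverage of the intervals and that of the intervals widened by $\eta$ on each side.

**Example 3.2 (Subgroups and selection).** Multiplying $g_i$ by any measurable weight $w_i(y)\in[0,1]$ gives another criterion. The weight may indicate a covariate group, the top decile of the estimates, or the discoveries of a multiple testing procedure.

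**Example 3.3 (Loss).** For any estimator $\hat\theta$, the truncated loss $g_i=\min\{1,|x-\hat\theta_i(y)|\}$ is a criterion.

## 4 Main results

### 4.1 Existence of matching priors

For a list of $M$ criteria, set

$$K=\lceil(1+\log M)^2\rceil,\qquad s=s(K),\qquad\varepsilon=\frac{160}{\sqrt{\log(1/s)}},\qquad\delta=s^{1/40}.\tag{1}$$

**Theorem 4.1.** *Suppose $s<1$. For every prior $\pi$ and any $M$ criteria, there is a prior $\mu$ such that $\nu=(1-\delta)\pi+\delta\mu$ is $(\varepsilon,\delta)$-matching.*

For independent estimates $s=\min\{K/n,1\}$, so $\varepsilon$ and $\delta$ vanish whenever $\log M=o(\sqrt n)$. The main step in the proof is the following law of large numbers.

**Proposition 4.1.** *Suppose $s<1$. For every prior $\nu$ and any $M$ criteria,*

$$E_\nu\big(D_\nu(\theta,Y)-\varepsilon/2\big)_+\le17\,s^{1/16}.$$

**Remark 4.1 (Cost under the original prior).** Write $\nu_y=(1-w(y))\pi_y+w(y)\mu_y$, where $w(y)$ is the posterior probability of the added component. Since $E_\nu w(Y)=\delta$ and $\nu\ge(1-\delta)\pi$,

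$$E_\pi\,d_{TV}(\nu_Y,\pi_Y)\le E_\pi w(Y)\le\frac{\delta}{1-\delta}.\tag{2}$$

Thus, when $\pi$ is correct, the entire joint posterior is asymptotically unchanged.

### 4.2 Coverage of credible intervals

Let $q_i(u)$ denote the $u$-quantile of $\theta_i$ under the posterior $\nu_Y$. Since $\lambda_1^2\le\sum_{i,j}\Sigma_{ij}^2\le n\lambda_1$, the condition $\lambda_1/n\to0$ below says that the average squared correlation tends to zero. It allows, for example, arbitrary correlation within clusters of size $o(n)$.

**Corollary 4.1.** *Suppose $\lambda_1/n\to0$. There are $\eta_n=O((\log(n/\lambda_1))^{-1/4})$ and $\delta_n\le(\lambda_1/n)^{1/80}$ such that the following holds for all large $n$. For every prior $\pi$ there is a prior $\nu=(1-\delta_n)\pi+\delta_n\mu$ such that, for every $\theta\in\mathbb R^n$, with $P_\theta$-probability at least $1-\delta_n$,*

$$\frac1n\sum_{i=1}^n\mathrm I\{q_i(u)-\eta_n\le\theta_i\le q_i(v)+\eta_n\}\ge v-u-5\eta_n,\tag{3}$$

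$$\frac1n\sum_{i=1}^n\mathrm I\{q_i(u)+\eta_n\le\theta_i\le q_i(v)-\eta_n\}\le v-u+5\eta_n,\tag{4}$$

*simultaneously for all $0<u<v<1$.*

Inequality (3) is the stronger, realized form of average coverage in AKP's Remark 4.1. Inequality (4) shows that it is not obtained by being conservative. If $5\eta_n+\delta_n<\alpha$ and we take $v-u=1-\alpha+5\eta_n+\delta_n$, the widened intervals $CI_i$ satisfy

$$\frac1n\sum_{i=1}^nP_\theta(\theta_i\in CI_i)\ge1-\alpha\quad\text{for all }\theta\in\mathbb R^n,$$

with no remainder term.

Some widening is unavoidable. If $\pi$ is the point mass at zero, then by (2) the credible intervals equal $\{0\}$ with high probability at $\theta=0$. The same is then true at all $\theta$ sufficiently close to zero.

**Remark 4.2 (Empirical Bayes coverage).** If $\Sigma=I$ and $\pi$ is exchangeable, the prior in Corollary 4.1 can be taken exchangeable (Appendix B). When the effects are drawn independently from a common distribution, each $CI_i$ then has the same coverage. Each is therefore a $1-\alpha$ empirical Bayes confidence interval in the sense of Morris (1983), whatever that distribution is.

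**Remark 4.3 (Efficiency at fixed effects).** Take any $M$ interval procedures $C^j(y)$, including the one that reports the whole line. Use the criteria of Example 3.1 with $\eta=\sqrt\varepsilon\le1$. Choose the procedure of smallest average length among those for which the posterior mean of $\bar g^j/\eta$ is at least $1-\alpha-\eta$, and widen it by $\eta$. On the event $D_\nu\le\varepsilon$, the result contains at least a fraction $1-\alpha-2\eta$ of the effects. On the same event, it is at most $2\eta$ longer than every listed procedure whose realized coverage is at least $1-\alpha$. The posterior thus does nearly as well as an oracle that knows $\theta$ and chooses from the list.

### 4.3 Sharpness

The next result concerns arbitrary sequences of covariance matrices and list sizes, indexed by $n$.

**Theorem 4.2.**

1. *If $\lambda_1/n\not\to0$ and $\pi$ is the point mass at zero, there are no sequences $\eta_n,\delta_n\to0$ for which the conclusion of Corollary 4.1 holds.*
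2. *If $s(K)\not\to0$, there are lists of $M$ criteria for which no sequence of priors is $(\varepsilon_n,\delta_n)$-matching with $\varepsilon_n,\delta_n\to0$.*
3. *If $\Sigma=I$ and $n$ is large, there is a single criterion for which no prior is $(0.2/\sqrt{\log n},\,1/4)$-matching.*

Parts 1 and 2 show that the eigenvalue conditions are necessary as well as sufficient. Part 3 matches the bound $\varepsilon=160/\sqrt{\log n}$ of Theorem 4.1 up to a constant.

## 5 Comparison with other approaches

### 5.1 Matching priors

Classical matching priors (Welch and Peers, 1963) align credibility with coverage when the dimension is fixed and the noise vanishes. Here the noise in each coordinate does not vanish, and the prior matters to first order.

The closest earlier result is due to Müller and Norets (2016). They use a fixed-point argument to show that, under regularity conditions, some prior gives a credible set of a given level frequentist coverage. That prior is not tied to the researcher's own, and by Pratt's bound it cannot be close to a sharply informative one. Theorem 4.1 shows that under average coverage, matching priors are asymptotically dense among all priors. Our Lemma B.1 adapts Levin's (1976) construction of a measure under which every point looks random; see Gács (2005). Proposition 4.1 is what allows that construction to keep almost all of its mass on $\pi$.

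### 5.2 Empirical and nonparametric Bayes

Recent work constructs nonparametric empirical Bayes intervals for effects drawn from a common distribution. Xie (2026) obtains asymptotically exact coverage with logarithmic error, and Kim and Sen (2026) estimate optimal marginal coverage sets under smooth priors. Chen, Deb and Ignatiadis (2026) allow approximate normality, and Han and Zhang (2026) allow correlated errors. Ling et al. (2026) prove average coverage with fixed parameters in a related model with bounded, noisily measured biases. Ignatiadis and Kankanala (2026) find numerically that fully Bayesian intervals cover much better than plug-in ones. These papers study specific, computable procedures. Our result is nonconstructive, but it applies to every joint prior and every parameter vector.

The idea that Bayesian intervals should cover on average across coordinates goes back to Wahba (1983). For a given prior, credible sets can fail badly in high dimensions (Freedman, 1999). Positive results for adaptive priors typically exclude some parameter values (Szabó, van der Vaart and van Zanten, 2015). We instead perturb the prior, and exclude none.

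### 5.3 Sources of the techniques

Proposition 4.1 is related to the decorrelation lemmas of Montanari (2008) and Coja-Oghlan et al. (2018). Those show that a posterior is approximately pairwise independent once a small random amount of side information is revealed. We need a statement about the posterior given the actual data, with nothing added.

Adding noise to evaluate an arbitrary procedure is an established device; see Oliveira, Lei and Tibshirani (2021). The undetectability of perturbations of relative size $o(n^{-1/2})$ also underlies sample amplification (Axelrod et al., 2020). We use the deconvolution kernels of Stefanski and Carroll (1990), which Chen et al. (2025) apply to evaluate compound selection rules. Part 2 of Theorem 4.2 uses Shannon's random codes and the output approximation argument of Han and Verdú (1993).

## 6 Extensions

Normality is not essential. Let each $\theta_i$ lie in a compact metric space $\Theta$. Given $\theta$, let the $Y_i$ be independent, with density $p(y\mid\theta_i)$ relative to a $\sigma$-finite measure on a standard Borel space. Assume that $p$ is positive, jointly measurable, and continuous in the parameter. Define criteria and matching as before, with $\Theta$ in place of $\mathbb R$. We say that *mixtures are identified* if distinct probability measures $G$ on $\Theta$ give distinct distributions $\int p(\cdot\mid x)\,G(dx)$.

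**Theorem 6.1.** *If mixtures are identified and $\log M=o(\sqrt n)$, there is a sequence $\varepsilon_n\to0$ such that, for every prior $\pi$ on $\Theta^n$ and any $M$ criteria, some prior $(1-\varepsilon_n)\pi+\varepsilon_n\mu$ is $(\varepsilon_n,\varepsilon_n)$-matching. If mixtures are not identified, there are a criterion and an $\varepsilon_0>0$ such that no prior is $(\varepsilon_0,1/4)$-matching for large $n$.*

The first case includes Poisson counts. It also includes normal panels with at least two periods and unknown unit-specific means and variances. The second case includes binomial data with a fixed number of trials and success probabilities ranging over an interval. In the first case, the proof of Corollary 4.1 gives (3) and (4) for any real coordinate of $\theta_i$, with some $\eta_n,\delta_n\to0$.

## Appendix A: Proof of Proposition 4.1

Write $\Sigma=\Sigma_0+\Sigma_1$, where $\Sigma_0$ consists of the first $K$ terms of the spectral decomposition. Then

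$$\operatorname{tr}\Sigma_0=ns,\qquad\lambda:=\|\Sigma_1\|_{op}\le ns/K,\qquad d_i:=(\Sigma_1)_{ii}\in[0,1].$$

Correspondingly $Y=\theta+Z^0+Z^1$, with independent $Z^0\sim N(0,\Sigma_0)$ and $Z^1\sim N(0,\Sigma_1)$.

### A.1 The perturbation

Let $m=\lceil\sqrt K\,s^{-1/4}\rceil$. Independently of $(\theta,Y)$, draw i.i.d. pairs $A=(I_k,T_k)_{k\le m}$, with $I_k$ uniform on $\{1,\dots,n\}$ and $T_k\mid I_k=i\sim N(0,1/(3-d_i))$. With $e_i$ the standard basis vectors, set

$$v=\sum_{k\le m}T_ke_{I_k},\qquad U=Z^1+\Sigma_1v,\qquad Y^+=Y+\Sigma_1v=\theta+Z^0+U.$$

Let $P$ be the law of $(Z^0,U,A)$. Define

$$w_i(x)=\sqrt{1-d_i/3}\;e^{x^2/6},\qquad\Lambda(U)=\frac1n\sum_iw_i(U_i)\ge\sqrt{2/3}.$$

Let $P^*$ be the following law for the same variables. The vectors $Z^0\sim N(0,\Sigma_0)$ and $U\sim N(0,\Sigma_1)$ are independent. Given them, the pairs $(I_k,T_k)$ are i.i.d., with

$$P^*(I_k=i\mid Z^0,U)=\frac{w_i(U_i)}{n\Lambda},\qquad 3T_k\mid(I_k=i,Z^0,U)\sim N(U_i,3).\tag{5}$$

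**Lemma A.1.** *We have $d_{TV}(P,P^*)\le s^{1/4}$ and $E^*|\Lambda^{-1}-1|\le\sqrt s$. In particular, for every $\theta$, the laws of $Y^+$ and $Y$ are within $s^{1/4}$ in total variation.*

*Proof.* Under $P$, given $A$, the vector $U$ has density $\exp(v'U-v'\Sigma_1v/2)$ relative to $N(0,\Sigma_1)$. Here

$$\tfrac12v'\Sigma_1v=\tfrac12\sum_kd_{I_k}T_k^2+S,\qquad S=\sum_{k<l}T_kT_l(\Sigma_1)_{I_kI_l}.$$

Completing the square gives

$$\sqrt{\frac{3-d_i}{2\pi}}\,e^{-(3-d_i)t^2/2}\,e^{tU_i-d_it^2/2}=w_i(U_i)\sqrt{\frac3{2\pi}}\,e^{-3(t-U_i/3)^2/2}.$$

Hence $dP/dP^*=e^{-S}\Lambda^m$, and

$$\mathrm{KL}(P^*\|P)=E^*S-mE^*\log\Lambda.$$

Under $P^*$ we have $U_i\sim N(0,d_i)$. Thus $E^*\Lambda=1$ and $E^*[U_i^2e^{U_i^2/3}]=d_i(1-2d_i/3)^{-3/2}\le3^{3/2}$. Since $\partial_i\Lambda=w_i(U_i)U_i/(3n)$,

$$E^*\|\nabla\Lambda\|^2\le\frac{3^{3/2}}{9n}\le\frac2{3n}.$$

The Gaussian Poincaré inequality now gives $\operatorname{var}^*\Lambda\le\lambda E^*\|\nabla\Lambda\|^2\le2\lambda/(3n)$.

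By (5), $E^*[T_ke_{I_k}\mid U]=\nabla\Lambda/\Lambda$. Therefore

$$E^*S=\binom m2E^*\frac{\nabla\Lambda'\,\Sigma_1\nabla\Lambda}{\Lambda^2}\le\frac{m(m-1)\lambda}{2n}.$$

Also $-\log x\le1-x+\frac34(x-1)^2$ for $x\ge\sqrt{2/3}$, so $-mE^*\log\Lambda\le m\lambda/(2n)$. As $m\le2\sqrt Ks^{-1/4}$, we obtain

$$\mathrm{KL}(P^*\|P)\le\frac{m^2\lambda}{2n}\le2\sqrt s.$$

Pinsker's inequality $d_{TV}\le\sqrt{\mathrm{KL}/2}$ gives the first claim. The second follows from $E^*|\Lambda^{-1}-1|\le(\frac32\operatorname{var}^*\Lambda)^{1/2}\le\sqrt{\lambda/n}$. The last holds because $Y^+\sim N(\theta,\Sigma)$ under $P^*$. ∎

### A.2 Estimating the realized values

Fix the prior $\nu$. Abbreviate $g_i^j(x;y)=g_i^j(x;y,\nu_y)$, and similarly for $\bar g^j$. Let $L=\log(1/s)$ and $\beta=40/\sqrt L=\varepsilon/4$.

**Lemma A.2.** *There are functions $\hat g_j$ of $(Y^+,A)$ such that $\Delta=\max_j|\hat g_j-\bar g^j(\theta;Y^+)|$ satisfies $E_\theta(\Delta-\beta)_+\le6s^{1/16}$ for every $\theta$.*

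*Proof.* The probability density $\kappa_1(x)=\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$ has second moment 12, and its characteristic function vanishes outside $[-1,1]$. Let $B=\sqrt{L/32}$ and $\kappa(x)=B\kappa_1(Bx)$, with characteristic function $\hat\kappa$. Put

$$\kappa^\dagger(x)=\frac1{2\pi}\int_{-B}^B\cos(\omega x)\,\hat\kappa(\omega)\,e^{3\omega^2/2}\,d\omega.$$

Then $|\kappa^\dagger|\le(B/\pi)e^{3B^2/2}$. By Fourier inversion, $E\kappa^\dagger(x-X)=\kappa(x-u)$ when $X\sim N(u,3)$.

Define

$$f_{ij}(x)=\frac{g_i^j(Y_i^+-x;Y^+)}{w_i(x)},\qquad\psi_{jk}=\int f_{I_kj}(x)\,\kappa^\dagger(x-3T_k)\,dx.$$

Let $\hat g_j$ be $m^{-1}\sum_k\psi_{jk}$, truncated to $[0,1]$. The truncation can only reduce the error.

Each $f_{ij}$ is nonnegative and 2-Lipschitz, and has integral at most $3\sqrt\pi$. Using $B\le e^{B^2/2}$, we get $|\psi_{jk}|\le2e^{2B^2}=2s^{-1/16}$.

Work under $P^*$ and condition on $(Z^0,U)$, which fixes $Y^+$. The $\psi_{jk}$ are then i.i.d. over $k$. By Hoeffding's maximal inequality, the expected maximum over $j$ of the absolute deviation of their average from its mean is at most

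$$2s^{-1/16}\sqrt{2\log(2M)/m}\le3s^{1/16},$$

where we used $\log(2M)\le\sqrt K$. By (5), that mean is

$$\sum_i\frac{w_i(U_i)}{n\Lambda}\,(f_{ij}*\kappa)(U_i).$$

Replacing $f_{ij}*\kappa$ by $f_{ij}$ changes this by at most $2\sqrt{12}/B\le\beta$. Since $Y_i^+-U_i=\theta_i+Z_i^0$, the result is $\Lambda^{-1}\bar g^j(\theta+Z^0;Y^+)$. This differs from $\bar g^j(\theta;Y^+)$ by at most $|\Lambda^{-1}-1|+n^{-1}\sum_i|Z_i^0|$, which has expectation at most $2\sqrt s$.

Hence $E^*(\Delta-\beta)_+\le5s^{1/16}$. Since $\Delta\le1$, passing from $P^*$ to $P$ adds at most $s^{1/4}$. ∎

### A.3 Removing the perturbation

Now let $\theta\sim\nu$. Let $\mathcal L$ be the set of 1-Lipschitz functions from $\mathbb R$ to $[0,1]$, and define

$$W=\frac1n\sum_i\sup_{f\in\mathcal L}\Big|\int f(t_i)\,\nu_Y(dt)-\int f(t_i)\,\nu_{Y^+}(dt)\Big|.$$

The conditional law of $\theta$ given $(Y,A)$ is $\nu_Y$, and both $Y^+$ and $\hat g_j$ are functions of $(Y,A)$. Thus

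$$\Big|\hat g_j-\int\bar g^j(t;Y^+)\,\nu_Y(dt)\Big|\le E[\Delta\mid Y,A].$$

By the triangle inequality,

$$D_\nu(\theta,Y^+)\le\Delta+E[\Delta\mid Y,A]+W.\tag{6}$$

To bound $W$, let $h=s^{1/16}$. Let $\chi_x$ be the uniform density on $[x-h,x+h]$, and let $p_i(y)=\int\chi_{t_i}\,\nu_y(dt)$, viewed as an element of $L^2(\mathbb R)$. Since $p_i(Y)=E[\chi_{\theta_i}\mid Y,A]$,

$$E\|p_i(Y^+)-p_i(Y)\|_2^2=E\|\chi_{\theta_i}-p_i(Y^+)\|_2^2-E\|\chi_{\theta_i}-p_i(Y)\|_2^2\le s^{1/4}/h.\tag{7}$$

The inequality holds because $\|\chi_x-p_i(y)\|_2^2\in[0,1/h]$, and the laws of $(\theta,Y^+)$ and $(\theta,Y)$ are within $s^{1/4}$.

Smoothing by $\chi$ changes the integral of any $f\in\mathcal L$ by at most $h/2$. So the $i$th term of $W$ is at most $h+\int(p_i(Y)-p_i(Y^+))_+$. We split this integral in two.

- The interval $Y_i\pm(1+1/h)$ has length at most $4/h$. By Cauchy–Schwarz and (7), it contributes at most $2s^{1/8}/h=2h$ in expectation.
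- The rest of the line contributes at most the mass that $p_i(Y)$ puts there. Its expectation is at most $P(|Y_i-\theta_i|>1/h)\le h$.

Hence $EW\le4s^{1/16}$. By (6), Lemma A.2 and Jensen's inequality,

$$E\big(D_\nu(\theta,Y^+)-2\beta\big)_+\le16s^{1/16}.$$

Since $D_\nu\le1$, replacing $Y^+$ by $Y$ adds at most $s^{1/4}$. This proves Proposition 4.1. ∎

## Appendix B: Existence and coverage results

We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. It states that closed subsets $F_1,\dots,F_k$ of a simplex with $k$ vertices have a common point if, for each $J\subseteq\{1,\dots,k\}$, the face spanned by the vertices in $J$ is contained in $\bigcup_{j\in J}F_j$.

**Lemma B.1.** *Fix $t\ge0$, and let $e(\theta,\nu)=E_\theta(D_\nu(\theta,Y)-t)_+$. Suppose $\int e(\theta,\nu)\,\nu(d\theta)\le\gamma$ for every prior $\nu$. Then for every $\pi$ and $\delta\in(0,1)$, some prior $\nu=(1-\delta)\pi+\delta\mu$ has $e(\theta,\nu)\le\gamma/\delta$ for all $\theta$.*

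*Proof.* Let $\mathcal M$ be the set of measures on $\mathbb R^n$ with mass at most one. It is compact and metrizable in the vague topology. For $\rho\in\mathcal M$, let $\nu^\rho$ be $(1-\delta)\pi+\delta\rho$, normalized to have mass one. Then $\nu^\rho\ge(1-\delta)\pi$, so $\nu^\rho$ has the required form.

We first show that $\rho\mapsto e(\theta,\nu^\rho)$ is continuous. Let $\rho_k\to\rho$ vaguely, and fix $y$. The likelihood is a continuous function of the parameter that vanishes at infinity. The marginal density at $y$ is bounded below by the positive contribution of $\pi$. So the posteriors $Q_k=\nu_y^{\rho_k}$ converge weakly to $Q=\nu_y^\rho$.

The functions $g_i^j(\cdot\,;y,Q_k)$ then converge pointwise to $g_i^j(\cdot\,;y,Q)$. Being 1-Lipschitz, they converge uniformly on compact sets. They are bounded and $(Q_k)$ is tight, so their posterior means converge as well. Thus $D_{\nu^{\rho_k}}(\theta,y)\to D_{\nu^\rho}(\theta,y)$, and continuity follows by dominated convergence.

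The sets $F_\theta=\{\rho\in\mathcal M:e(\theta,\nu^\rho)\le\gamma/\delta\}$ are therefore closed. If $\rho$ is a probability measure supported on a finite set $J$, then $e\ge0$ gives

$$\delta\int e(\theta,\nu^\rho)\,\rho(d\theta)\le\int e(\theta,\nu^\rho)\,\nu^\rho(d\theta)\le\gamma.$$

So $\rho\in F_\theta$ for some $\theta\in J$. By the KKM lemma, applied to the simplex of probability measures on a finite set, any finitely many $F_\theta$ have a common point. By compactness, they all do. ∎

**Proof of Theorem 4.1.** Apply Lemma B.1 with $t=\varepsilon/2$, $\gamma=17s^{1/16}$ and $\delta=s^{1/40}$. With $L=\log(1/s)$, Markov's inequality gives

$$P_\theta(D_\nu>\varepsilon)\le\frac{17s^{3/80}}{\varepsilon/2}=\frac{17}{80}\sqrt L\,e^{-L/80}\,\delta\le\delta,$$

because $\sqrt Le^{-L/80}\le\sqrt{40/e}<4$. ∎

**Proof of Corollary 4.1.** Let $N=\lfloor(\log(n/\lambda_1))^{1/4}/16\rfloor$ and $\eta=1/N$. For a measure $Q$ with marginal quantile functions $q_i$, define

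$$\bar q_{ik}=N\int_{k/N}^{(k+1)/N}q_i(u)\,du\quad(1\le k\le N-2),\qquad\bar q_{i0}=-\infty,\qquad\bar q_{i,N-1}=\infty.$$

Under weak convergence, quantile functions converge almost everywhere and are uniformly bounded on compact subsets of $(0,1)$. So $\bar q_{ik}$ is continuous in $Q$. With the conventions $q_i(0)=-\infty$ and $q_i(1)=\infty$, we have $q_i(k/N)\le\bar q_{ik}\le q_i((k+1)/N)$.

For $k<l$, let $C_{ikl}=[\bar q_{ik},\bar q_{il}]\cap\mathbb R$. Under the $i$th marginal of $Q$, this interval has probability at least $(l-k-1)/N$, and its interior has probability at most $(l-k+1)/N$. For each pair $k<l$, use the two criteria

$$(\eta-\operatorname{dist}(x,C_{ikl}))_+\qquad\text{and}\qquad\min\{\eta,(x-\bar q_{ik})_+,(\bar q_{il}-x)_+\}.$$

There are at most $N^2$ criteria. For large $n$ we therefore have $s\le K\lambda_1/n\le\sqrt{\lambda_1/n}$, so that $\varepsilon\le\eta^2$ and $\delta\le(\lambda_1/n)^{1/80}$. Take $\nu$ from Theorem 4.1. On the event $D_\nu\le\eta^2$:

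- the intervals $C_{ikl}$, widened by $\eta$, contain at least a fraction $(l-k-2)/N$ of the effects;
- the intervals $C_{ikl}$, narrowed by $\eta$, contain at most a fraction $(l-k+2)/N$.

For (3), take $k=\lceil Nu\rceil$ and $l=\lfloor Nv\rfloor-1$, so that $l-k\ge N(v-u)-3$. If $k\ge l$, the bound is trivial. Otherwise $C_{ikl}\subseteq[q_i(u),q_i(v)]$, and (3) follows.

For (4), take $k=\max\{\lfloor Nu\rfloor-1,0\}$ and $l=\min\{\lceil Nv\rceil,N-1\}$. Then $C_{ikl}\supseteq[q_i(u),q_i(v)]$ and $l-k\le N(v-u)+3$, and (4) follows. ∎

For Remark 4.2, restrict $\mathcal M$ to exchangeable measures. With $\Sigma=I$, exchangeable $\pi$, and the criteria just used, $e(\cdot,\nu^\rho)$ is constant on permutation orbits. The proof of Lemma B.1 then applies with uniform distributions on orbits in place of point masses.

## Appendix C: Proof of Theorem 4.2

Let $\zeta_l$ be orthonormal eigenvectors of $\Sigma$. Let $\Gamma_r$ be the law of

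$$\theta(\xi)=\sum_{l\le r}\sqrt{\lambda_l}\,\xi_l\zeta_l,\qquad\xi\sim N(0,I_r).$$

At $\theta=\theta(\xi)$, the statistic $X=(\zeta_l'Y/\sqrt{\lambda_l})_{l\le r}$ is $N(\xi,I_r)$. The other components of $Y$ are independent of $X$, and their law does not depend on $\xi$. Write $\ell(a,\theta)=n^{-1}\sum_i\min\{1,|a_i-\theta_i|\}$.

**Lemma C.1.** *If $s(r)\ge c>0$ and $\theta\sim\Gamma_r$, every estimator satisfies $P(\ell(\hat\theta(Y),\theta)\le t)\le16t/c^{3/2}$ for all $t>0$.*

*Proof.* We may assume $t<c/4$. Given $Y$, the effect $\theta_i$ is normal with variance $v_i/2$, where $v_i=\sum_{l\le r}\lambda_l\zeta_{li}^2\le1$. The $v_i$ average to $s(r)$, so the set $J=\{i:v_i\ge c/2\}$ has at least $nc/2$ elements. For $i\in J$, the posterior density is at most $c^{-1/2}$. Hence $P(|\hat\theta_i-\theta_i|\le4t/c)\le8t/c^{3/2}$.

If $\ell\le t$, then $|\hat\theta_i-\theta_i|\le4t/c$ for at least half of the $i\in J$. Markov's inequality completes the proof. ∎

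When $r=1$, we have $X\sim N(0,2)$ under $\Gamma_1$ and $X\sim N(0,1)$ under $P_0$. So events whose $P_0$-probability tends to one also have probability tending to one under $\Gamma_1$. We refer to this as contiguity.

**Part 1.** Pass to a subsequence with $\lambda_1/n\ge c>0$, and suppose the conclusion holds. By (2), $\nu_Y(\{0\})\to1$ in $P_0$-probability. By contiguity, the same holds under $\Gamma_1$.

Fix $0<t<c^{3/2}/16$. With probability tending to one under $\Gamma_1$, we have $q_i(t/4)=q_i(1-t/4)=0$ for all $i$, and (3) holds. Then $\ell(0,\theta)\le t/2+6\eta_n\le t$. This contradicts Lemma C.1.

**Part 2.** Pass to a subsequence on which $s(K)\ge c_0>0$, and on which $K$ is either bounded or tends to infinity. We use the criteria of Example 3.3, for estimators $a^1,\dots,a^M$ chosen below.

Suppose $\nu$ is $(\varepsilon_n,\delta_n)$-matching, with $\varepsilon_n,\delta_n\to0$. Let $R(Y)$ be the smallest posterior expected loss among the $a^j$, and let $\hat\theta(Y)$ be an estimate attaining it. On the event $D_\nu\le\varepsilon_n$:

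- (a) if $a^j(Y)=\theta$ for some $j$, then $R(Y)\le\varepsilon_n$;
- (b) if $R(Y)\le\varepsilon_n$, then $\ell(\hat\theta(Y),\theta)\le2\varepsilon_n$.

By (b) and Lemma C.1, we reach a contradiction once we find $r$ for which both $s(r)$ and the probability of $R(Y)\le\varepsilon_n$ under $\Gamma_r$ stay away from zero.

If $K$ is bounded, take $r=1$ and $a^j=0$. Then $s(1)\ge c_0/K$, and (a) at $\theta=0$ together with contiguity gives the claim.

If $K\to\infty$, take $r=\min\{n,\lfloor(\log M)^2/144\rfloor\}$, which tends to infinity. Since $s(k)/k$ is nonincreasing, $s(r)\ge c_0/150$ for large $n$. The log likelihood ratio of $N(\xi,I_r)$ to $N(0,2I_r)$ is

$$\imath(\xi;X)=H+\tfrac14\|X\|^2-\tfrac12\|X-\xi\|^2,\qquad H=\tfrac r2\log2.$$

Under $\Gamma_r$ it has mean $H$ and variance $r/2$. With $b=3\sqrt r$, Chebyshev's inequality gives $P(|\imath-H|>b)\le1/18$.

Draw $M$ lists, each of $N=\lceil e^{H-2b}\rceil$ independent $N(0,I_r)$ vectors, which we call words. Since $\log M\ge4b$, there are $MN\ge e^{H+2b}$ words. Let $a^j(Y)=\theta(\xi)$ for the first word $\xi$ of list $j$ with $\imath(\xi;X)\ge H-b$, and let $a^j(Y)=0$ if there is none. Let $\Gamma'$ be the law of $\theta(\xi)$ for a uniformly chosen word. We bound two quantities on average over the lists.

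First, under $\Gamma'$, consider the event that no $a^j(Y)$ equals $\theta$. The true word misses the threshold with probability at most $1/18$. Any other word $\xi'$ is independent of $X$, so $Ee^{\imath(\xi';X)}=1$, and it passes with probability at most $e^{-H+b}$. The list of the true word has $N-1\le e^{H-2b}$ other words. So the event has probability at most $1/18+e^{-b}$.

Second, consider the total variation distance between the laws of $Y$ under $\Gamma'$ and $\Gamma_r$. It equals

$$\tfrac12E\Big|\frac1{MN}\sum_\xi e^{\imath(\xi;X)}-1\Big|,$$

where the sum is over words and $X\sim N(0,2I_r)$ is independent of them. Each summand has conditional mean one given $X$. Split it according to whether $\imath\le H+b$. The average of the first parts has conditional variance at most $e^{H+b}/(MN)\le e^{-b}$. The average of the second parts is nonnegative and has mean at most $1/18$. So the expected distance is at most $e^{-b/2}/2+1/18$.

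Fix lists for which the two quantities sum to at most $1/9+o(1)$. This choice does not depend on $\nu$. By (a), the event $R(Y)\le\varepsilon_n$ then has probability at least $8/9-o(1)$ under $\Gamma_r$, as required.

**Part 3.** Let $a=\pi/\sqrt{2\log n}$, and use the criterion $g_i(x)=\operatorname{dist}(x,a\mathbb Z)$. Write $\phi_v$ for the $N(0,v)$ density. Let $G=N(0,1)$, and let $G'$ put mass proportional to $\phi_1(ak)$ at $ak$, $k\in\mathbb Z$.

Under $\theta_i\sim G$, the density of $Y_i$ is $\phi_2$. Under $\theta_i\sim G'$, it is

$$\phi_2(y)\,\frac{a\sum_k\phi_{1/2}(ak-y/2)}{a\sum_k\phi_1(ak)}=\phi_2(y)\big(1+O(e^{-\pi^2/a^2})\big),$$

uniformly in $y$, by Poisson summation. Since $e^{-\pi^2/a^2}=n^{-2}$, the laws of $Y$ under i.i.d. effects from $G$ and from $G'$ are within $O(1/n)$ in total variation.

The realized value of the criterion is zero under $G'$. Under $G$, its ratio to $a$ converges in probability to $1/4$. Put $\varepsilon_n=0.2/\sqrt{\log n}$, which is less than $a/10$. The posterior mean under an $(\varepsilon_n,1/4)$-matching prior would be at most $\varepsilon_n$ with probability at least $3/4$ under $G'$. It would exceed $\varepsilon_n$ with probability at least $3/4-o(1)$ under $G$. This is impossible for large $n$. ∎

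## Appendix D: Proof of Theorem 6.1

Let $\mathcal L$ now be the set of 1-Lipschitz functions from $\Theta$ to $[0,1]$. It is compact in the supremum norm.

**Necessity.** If $G\ne G'$ give the same mixture, choose $f\in\mathcal L$ with $\int f\,dG\ne\int f\,dG'$, and use $g_i=f$. The data have the same law under i.i.d. effects from $G$ and from $G'$, while the realized values converge to different limits. The last paragraph of Appendix C applies, with $\varepsilon_0$ equal to a third of the gap.

**Sufficiency.** Lemma B.1 holds with the same proof, since the likelihood is positive and continuous on the compact set $\Theta^n$. It therefore suffices to show that $E_\nu D_\nu\le\gamma_n\to0$, uniformly over priors and lists of criteria. Lemma B.1 with $t=0$, followed by Markov's inequality, then gives the result with $\varepsilon_n=\gamma_n^{1/3}$.

*Perturbation.* Let $p_*(y)=\min_xp(y\mid x)>0$, $c=\int p_*$, and $r=p_*/c$. Choose $b=b_n$ with $b\sqrt n\to0$ and $nb/\log(2M)\to\infty$. Draw independent Bernoulli($b$) variables $J_i$. Let $Y_i^+$ be a fresh draw from $r$ if $J_i=1$, and let $Y_i^+=Y_i$ otherwise. Let $A$ collect this auxiliary randomness.

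The density of $Y_i^+$ is $p^+=(1-b)p+br$, and $r/p\le1/c$. Hence $p^+/p=1+O(b)$ uniformly, and the $\chi^2$ divergence of $p^+$ from $p$ is at most $b^2/c$. By Pinsker's inequality, the laws of $Y^+$ and $Y$ are within $b\sqrt{n/c}\to0$, for every $\theta$.

Given $(\theta,Y^+)$, the pairs $(J_i,Y_i)$ are independent, with

$$P(J_i=1\mid\theta,Y^+)=\frac{b\,r(Y_i^+)}{p^+(Y_i^+\mid\theta_i)}=O(b).$$

Given in addition that $J_i=1$, the variable $Y_i$ has density $p(\cdot\mid\theta_i)$.

*Estimation.* For bounded measurable $\psi$, the function $x\mapsto E_x\psi=\int\psi\,p(\cdot\mid x)$ is continuous, by Scheffé's lemma. A signed measure that annihilates all these functions has total mass zero. It is therefore a multiple of the difference of two probability measures with the same mixture, and so it vanishes. By the Hahn–Banach theorem, these functions are dense in $C(\Theta)$. Choose bounded $\psi_1,\psi_2,\dots$ whose mean functions are dense.

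Fix $\eta>0$ and a finite $\eta$-net $\mathcal L_\eta\subset\mathcal L$. For $f\in\mathcal L_\eta$, let $k(y,f)$ be the least $k$ such that

$$\sup_x\big|E_x\psi_k-f(x)\,p(y\mid x)/r(y)\big|<\eta c.$$

Let $\bar k(y)=\max_{f\in\mathcal L_\eta}k(y,f)$, which is finite. The continuous functions $x\mapsto P_x(\bar k(Y_i)>k)$ decrease to zero as $k\to\infty$. By Dini's theorem, there is a $k_0$ with $P_x(\bar k(Y_i)>k_0)\le\eta$ for all $x$.

Let $f_{ij}$ be the first element of $\mathcal L_\eta$ within $\eta$ of $g_i^j(\cdot\,;Y^+,\nu_{Y^+})$. Define

$$\hat g_j=\frac1{nb}\sum_iJ_i\,\mathrm I\{\bar k(Y_i^+)\le k_0\}\,\psi_{k(Y_i^+,f_{ij})}(Y_i).$$

Condition on $(\theta,Y^+)$. If $\bar k(Y_i^+)\le k_0$, the mean of the $i$th summand, divided by $b$, is within $\eta+O(b)$ of $f_{ij}(\theta_i)$. The remaining indices make up a fraction whose unconditional expectation is at most $\eta+b$.

The summands are conditionally independent and uniformly bounded, with variance $O(b)$. By Bernstein's inequality and a union bound, the expected maximal deviation of the $\hat g_j$ from their conditional means is

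$$O\Big(\sqrt{\frac{\log(2M)}{nb}}+\frac{\log(2M)}{nb}\Big)=o(1).$$

With $\Delta$ defined as in Lemma A.2, we conclude that $E\Delta\le3\eta+o(1)$.

*Removing the perturbation.* Inequality (6) holds unchanged. For each $f\in\mathcal L_\eta$, apply the identity in (7) with the scalar $f(\theta_i)$ in place of $\chi_{\theta_i}$. It shows that the posterior means of $f(\theta_i)$ at $Y$ and at $Y^+$ differ by $o(1)$ in mean square. Since the net is finite, $EW\le2\eta+o(1)$.

Replacing $Y^+$ by $Y$ in (6) now gives $E_\nu D_\nu(\theta,Y)\le8\eta+o(1)$. The remainder does not depend on $\nu$ or on the criteria, and $\eta$ was arbitrary. ∎
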